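\documentclass[10pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\let\P\relax
\DeclareMathOperator{\P}{P}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\Xh}{\hat{X}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Despeckling Lower Bound for Piecewise Constant Sources:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zafari and Jalali stated a lower bound on the mean squared error of the BD-QMAP despeckler when it is told the number of jumps of a piecewise constant Markov source. Their calculation concerns a despeckler that is also told the jump locations. We prove the bound for that despeckler in half a page, for all parameters and with no remainder term. We also show that the theorem as printed, with only the number of jumps known, is false, so it cannot be proved in its stated generality. It becomes true, for every despeckler and every signal length, once the jump probability is below a threshold that depends on the distribution of the levels.
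\end{abstract}

\section{Introduction}

\subsection{Problem statement}
Coherent imaging systems record a signal through multiplicative noise, called speckle. In the model studied here, the observations are $Y_i=X_iW_i$, $i=1,\ldots,n$, where the $W_i$ are i.i.d.\ $\Nc(0,1)$ and independent of the source. The source is a stationary Markov process. At each step it keeps its value with probability $1-q_0$, and with probability $q_0\in(0,1)$ it jumps to a fresh level. Levels are drawn from a density $\pi_c$ supported on $[x_m,x_M]$, with $0<x_m<x_M<\infty$.

The main theorem of Zafari and Jalali \cite[Theorem~1]{ZJ} is a lower bound on the mean squared error (MSE) of their BD-QMAP despeckler for this source. For rare jumps and long signals, the bound is about $q_0\E[X_1^2]/2$.

\noindent{\bf Question.} Is there a direct explanation of this bound, and which despecklers obey it?

\subsection{Related work}
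BD-QMAP adapts the Q-MAP denoiser for additive noise \cite{ZhouJalali} to speckle. The only earlier argument for the bound that we know of is the one in \cite{ZJ}. It begins by asserting, without proof, that the expected error is smallest when the jumps are located correctly. It then sums the error over a random number of constant pieces, estimates a ratio of gamma functions by two-sided Stirling bounds, and controls the number of pieces by tail bounds for geometric sums. The last step leaves a remainder of order $n^{-1/4}$. Minimax bounds under speckle appear in \cite{MXM,XJM,Jana}; they concern worst-case rates over other signal classes.

Our tools are classical. Lemma~\ref{lem:cs} is a form of an inequality that Gurland \cite{Gurland} derived from the Cram\'er--Rao bound, and our proof is the Cauchy--Schwarz step behind that derivation. The law of the piece containing a given sample comes from the waiting time paradox \cite[Sec.~I.4]{Feller}. Lemma~\ref{lem:mmse} is a standard asymptotic bound on Bayes risk, whose additive counterpart is studied in \cite{WuVerdu}. We prove all three.

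\subsection{Our contributions}
Our main contribution is a short proof of the bound for known jump locations, the case computed in \cite{ZJ} (Theorem~\ref{thm:main}). We bound the error at one fixed sample, so the number of pieces never appears. The proof needs no gamma function, Stirling bound or concentration inequality, and it leaves no remainder.

The other two results address the unproved first step of \cite{ZJ} and are not needed for the short proof. Theorem~\ref{thm:false} shows that this step and the printed theorem both fail. Theorem~\ref{thm:all} proves the printed inequality under the added hypothesis $q_0\le q_*(\pi_c)$.

\subsection{Notations and definitions}
We write $\eta^2=\E[X_1^2]$ and $\MSE(\Xh^n)=\frac1n\E\|X^n-\Xh^n\|^2$, with the Euclidean norm. For a set of indices $I$, let $Y_I=(Y_i)_{i\in I}$. A \emph{run} is a maximal interval on which the source is constant, and $k$ is the number of jumps of $X^n$. Given the jump locations, the levels of the runs are i.i.d.\ with density $\pi_c$. The variable $T$ is geometric: $\P(T=t)=q_0(1-q_0)^{t-1}$ for $t\ge1$.

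\subsection{Paper organization}
Section~\ref{sec:setup} recalls the despecklers and the bound of \cite{ZJ}. Section~\ref{sec:results} states our results, and Section~\ref{sec:proofs} proves them.

\section{BD-QMAP and its genie-aided version}\label{sec:setup}
A partition $\Qc$ of $\{1,\ldots,n\}$ into intervals defines the reconstruction
\begin{equation}\label{eq:fit}
\Xh_i=\|Y_I\|/\sqrt{|I|},\qquad i\in I\in\Qc .
\end{equation}
When $k$ is known, BD-QMAP uses the partition into $k+1$ intervals that minimizes
\begin{equation}\label{eq:cost}
C(\Qc,Y^n)=\sum_{I\in\Qc}|I|\ln\frac{\|Y_I\|^2}{|I|};
\end{equation}
see \cite[Eqs.~(8), (13)]{ZJ}. We call its output $\Xh^{n,\rm BD}$. The \emph{genie-aided} maximum likelihood despeckler $\Xh^{n,\rm ML}$ applies \eqref{eq:fit} to the true runs.

Let $c_1=3-\sqrt{2/\pi}-2\sqrt\pi$ and $c_2=\sqrt\pi-2$, and define
\[
f(t)=t\Big(1-\frac{(1-1/t)^{t/2}}{\sqrt{\ex}\,(1-2/t)^{(t-1)/2}}\Big),\qquad
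\beta(q_0)=2q_0\big(q_0c_1+q_0^2c_2+\E[f(T)\one_{T\ge3}]\big).
\]
Theorem~1 of \cite{ZJ} asserts that $\Xh^n=\Xh^{n,\rm BD}$ satisfies
\begin{equation}\label{eq:ZJ}
\MSE(\Xh^n)\ge\eta^2\beta(q_0)-\upsilon_n .
\end{equation}
The remainder is positive and depends on a free parameter $\epsilon\in(0,1)$:
\[
\upsilon_n=2x_M^2\Big(\frac{\epsilon}{1-\epsilon}
+nq_0\sum_{\pm}\ex^{-k_\pm(\tau_\pm-\ln(1+\tau_\pm))}\Big),\qquad
k_\pm=\lfloor nq_0(1\pm\epsilon)\rfloor,\quad
\tau_\pm=\pm\Big(1-\frac{nq_0}{k_\pm}\Big).
\]
Corollary~1 of \cite{ZJ} is obtained by taking $\epsilon=(nq_0)^{-1/4}$.

\section{Analysis of the bound for piecewise constant sources}\label{sec:results}
The genie-aided despeckler satisfies \eqref{eq:ZJ} with the remainder deleted.

\begin{theorem}\label{thm:main}
For every $\pi_c$, $q_0$ and $n$,
\[
\MSE(\Xh^{n,\rm ML})\ \ge\ q_0\eta^2\E\Big[\frac{T}{2T+1}\Big]\ \ge\ \eta^2\beta(q_0).
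\]
\end{theorem}

To pass from here to BD-QMAP, \cite{ZJ} asserts that $\MSE(\Xh^{n,\rm BD})\ge\MSE(\Xh^{n,\rm ML})$. Part (b) of the next theorem, combined with Theorem~\ref{thm:main}, refutes this. Part (a) covers the other possible reading of BD-QMAP, in which the output is confined to the support of the source, as in \cite[Eq.~(5)]{ZJ}.

\begin{theorem}\label{thm:false}
Let $\epsilon=(nq_0)^{-1/4}$.
\begin{enumerate}
\item[(a)] For some $\pi_c$, $q_0$ and $n$, \eqref{eq:ZJ} fails for every despeckler with values in $[x_m,x_M]^n$.
\item[(b)] For some $\pi_c$, $q_0$ and $n$, \eqref{eq:ZJ} fails for $\Xh^{n,\rm BD}$.
\end{enumerate}
\end{theorem}

The reason for (b) is that the likelihood is insensitive to scale, while the squared error is not. BD-QMAP gains by merging adjacent high runs of nearly equal level. It spends most of the jumps it saves inside low runs, where they cost almost nothing.

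For a fixed $\pi_c$ and sufficiently rare jumps, the printed inequality does hold, and not only for BD-QMAP.

\begin{theorem}\label{thm:all}
For every $\pi_c$ there is $q_*>0$ such that, for all $q_0\le q_*$, all $n$, and every despeckler $\Xh^n$ that is a function of $(Y^n,k)$,
\[
\MSE(\Xh^n)\ \ge\ q_0\eta^2/2\ \ge\ \eta^2\beta(q_0).
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}
Theorem~\ref{thm:main} rests on one lemma about a single run.

\begin{lemma}\label{lem:cs}
Let $t\ge1$ and $R=\|W^t\|$. Then $\E[(1-R/\sqrt t)^2]\ge1/(2t+1)$.
\end{lemma}
\begin{proof}
The density of $R$ is proportional to $r^{t-1}\ex^{-r^2/2}$, so integration by parts gives $\E[R^{j+2}]=(t+j)\E[R^j]$ for $j\ge0$. Hence $V=t+1-R^2$ satisfies $\E[V]=1$, $\E[RV]=0$ and $\E[V^2]=2t+1$. By Cauchy--Schwarz,
\[
1=\big(\E[(1-R/\sqrt t)V]\big)^2\le(2t+1)\E[(1-R/\sqrt t)^2].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
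Extend the source to a stationary process on $\mathbb Z$, fix $i\in\{1,\ldots,n\}$, and let $L$ be the length of the run containing $i$. There are $t$ intervals of length $t$ containing $i$, and each is a run with probability $q_0^2(1-q_0)^{t-1}$. Thus
\begin{equation}\label{eq:L}
\P(L=t)=q_0\,t\,\P(T=t).
\end{equation}
Let $I$ be the part of this run inside $\{1,\ldots,n\}$, so that $\Xh^{\rm ML}_i=X_i\|W_I\|/\sqrt{|I|}$ and $|I|\le L$. Since $X_i$, $I$ and $W^n$ are independent, Lemma~\ref{lem:cs} gives
\begin{equation}\label{eq:main}
\E[(X_i-\Xh^{\rm ML}_i)^2]\ge\eta^2\E\Big[\frac1{2|I|+1}\Big]
\ge\eta^2\E\Big[\frac1{2L+1}\Big]=q_0\eta^2\E\Big[\frac T{2T+1}\Big].
\end{equation}
Averaging over $i$ proves the first inequality.

For the second, let $t\ge3$ and write $f(t)=t(1-\ex^{\ell(t)})\le-t\ell(t)$. Expanding the logarithms,
\begin{equation}\label{eq:series}
\ell(t)=-\frac12+\frac t2\ln\Big(1-\frac1t\Big)-\frac{t-1}2\ln\Big(1-\frac2t\Big)
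=\sum_{j\ge1}\frac{2^j(j-1)-j}{2j(j+1)\,t^j}\ge-\frac1{4t}+\frac1{6t^2},
\end{equation}
because every term after the first is positive. So $2f(t)\le\frac12-\frac1{3t}\le\frac t{2t+1}$. As $c_1$ and $c_2$ are negative, $\beta(q_0)\le q_0\E[T/(2T+1)]$. \qed

\begin{remark}
Two variants of the constants occur in \cite{ZJ}, and the proof covers both. Their Corollary~1 has $-c_2$ in place of $c_2$, which is harmless since $c_1-c_2<0$. Their Eq.~(30) has the larger constant $c_1+\sqrt\pi$ in place of $c_1$. To obtain it, replace $1/(2t+1)$ at $t=1,2$ by the exact values $2-2\sqrt{2/\pi}$ and $2-\sqrt\pi$ of the expectation in Lemma~\ref{lem:cs}. The resulting sequence is still decreasing, which is all that \eqref{eq:main} uses.
\end{remark}

\subsection{Proof of Theorem \ref{thm:false}}
By \eqref{eq:series}, $f(t)=\frac14+O(1/t)$, and $\E[1/T]=\frac{q_0}{1-q_0}\ln\frac1{q_0}$. Also, as $nq_0\to\infty$ we have $\tau_\pm\sim\epsilon$, so both exponents in $\upsilon_n$ are asymptotic to $-\sqrt{nq_0}/2$. Therefore
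\begin{equation}\label{eq:asy}
\beta(q_0)=\frac{q_0}2\Big(1+O\big(q_0\ln\tfrac1{q_0}\big)\Big)\quad(q_0\to0),\qquad
\upsilon_n\sim2x_M^2(nq_0)^{-1/4}\quad(nq_0\to\infty).
\end{equation}

For (a), fix $q_0$ with $\beta(q_0)>0$, and let $\pi_c$ be uniform on $[1,1+\delta]$ with $\delta^2<\beta(q_0)$. The MSE is at most $\delta^2$, while the right side of \eqref{eq:ZJ} exceeds $\delta^2$ for large $n$. We prove (b) in five steps.

\emph{Step 1: the source.} Let $1/p$ be a large integer, and set
\[
q_0=p^2,\qquad n=p^{-22},\qquad \nu=nq_0p=np^3 .
\]
Independently mark each run \emph{high} with probability $p$ and \emph{low} otherwise, and give it an independent $U\sim{\rm Uniform}(0,1)$. For a parameter $\theta\ge1$, its level is $\ex^{-U/\theta}$ if it is high and $\ex^{-\theta U}$ if it is low. This defines a density $\pi_c$ with support $[\ex^{-\theta},1]$.

We let $\theta\to\infty$ first and $p\to0$ afterwards. Since $\eta^2\to p$ as $\theta\to\infty$, \eqref{eq:asy} gives
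\[
\lim_{\theta\to\infty}n\big(\eta^2\beta(q_0)-\upsilon_n\big)=\frac\nu2\big(1+o(p)\big).
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\lim_{\theta\to\infty}\E\|X^n-\Xh^{n,\rm BD}\|^2\le\frac\nu2\big(1-p+o(p)\big),
\end{equation}
for then a small $p$ and a large finite $\theta$ violate \eqref{eq:ZJ}.

\emph{Step 2: the limit $\theta\to\infty$.} Merge adjacent high runs of $X^n$, and leave the low runs as they are. Call the resulting partition $\Bc$ and its cells \emph{blocks}. The merging hides $D=k+1-|\Bc|$ jumps.

Let $s_i=0$ on high runs and $s_i=U$ on low runs, so that $X_i\ex^{\theta s_i}\to1$. Almost surely, $s$ is constant on an interval $I$ exactly when $I$ lies in a block. In that case
\[
|I|\ln(\|Y_I\|^2/|I|)-\sum_{i\in I}\ln X_i^2\ \longrightarrow\ |I|\ln(\|W_I\|^2/|I|).
\]
Otherwise the left side equals $2\theta\sum_{i\in I}(s_i-\min_Is)+O(1)$ and tends to $+\infty$. The subtracted terms have the same total for every partition. Hence, for all large $\theta$, BD-QMAP selects the partition $\Qc^*$ that minimizes $C(\Qc,W^n)$ among the refinements of $\Bc$ with $k+1$ cells. Such refinements exist, since the runs form one. The minimizer is almost surely unique, since distinct partitions give distinct polynomials $\ex^{C(\Qc,w^n)}$, by unique factorization in the variables $w_i^2$. In particular, $\Qc^*$ is a function of $(\Bc,k,W^n)$.

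Put $Z_I=(\|W_I\|-\sqrt{|I|})^2$. The squared error of BD-QMAP is at most $\|X^n\|^2+\|Y^n\|^2\le n+\|W^n\|^2$, and it converges to $\Delta=\sum_{I\in\Qc^*\text{ high}}Z_I$. By dominated convergence, the limit in \eqref{eq:goal} is $\E[\Delta]$.

Let $d_I$ be the number of cuts that $\Qc^*$ makes inside the block $I$, so that $\sum_{I\in\Bc}d_I=D$. Let $Z_*$ be the maximum of $Z_I$ over all intervals. A block with $d_I\ge1$ splits into at most $2d_I$ cells, so
\begin{equation}\label{eq:split}
\Delta\le\sum_{I\in\Bc\text{ high}}Z_I+2Z_*\sum_{I\in\Bc\text{ high}}d_I .
\end{equation}

\emph{Step 3: the first sum.} Watson's series \cite{Watson} (see also \cite{Boyd}) gives
\[
\frac{\Gamma(x+1)^2}{\Gamma(x+\frac12)^2}\ge x+\frac14+\frac1{32(x+1)},\qquad x\ge0.
\]
Taking $x=(t-1)/2$, we get $(\E\|W^t\|)^2\ge t-\frac12+\frac1{8(t+1)}\ge(\sqrt t-\frac1{4\sqrt t})^2$. Thus $\E[Z_I]\le\frac12$ for every fixed interval $I$. The expected number of high blocks is $p+(n-1)q_0p(1-p)$, and the blocks and marks are independent of the noise. So the first sum in \eqref{eq:split} has mean at most $\frac12+\frac\nu2(1-p)$.

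\emph{Step 4: few cuts fall in high blocks.} Let $N$ count the $i<n$ for which $i$ and $i+1$ are both high. Let $\Lambda$ be the length of the longest block, and let $\Ec=\{2D\Lambda\le N\}$. A pattern of jumps and marks with $k$ jumps and $h$ high runs has probability
\[
q_0^k(1-q_0)^{n-1-k}p^h(1-p)^{k+1-h}.
\]
Condition on $(\Bc,k)$ and fix a block $I$. If $I$ is a single high run, marking it low changes neither $\Bc$ nor $k$. This map on patterns is injective and multiplies probabilities by $(1-p)/p$. Hence
\[
\P(I\text{ is a single high run}\mid\Bc,k)\le p.
\]
Now condition also on the marks of all blocks. This determines $h$, $N$ and whether $\Ec$ occurs, and the hidden jumps form a uniformly random $D$-subset of the $N$ available positions. On $\Ec$, a union bound shows that a given high block is a single run with conditional probability at least $\frac12$. It follows that $\P(I\text{ is high},\,\Ec\mid\Bc,k)\le2p$. Since $d_I$ is a function of $(\Bc,k,W^n)$, and $W^n$ is independent of the pattern,
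\begin{equation}\label{eq:cuts}
\E\Big[\one_\Ec\sum_{I\in\Bc\text{ high}}d_I\Big]\le2p\E[D]=2(n-1)q_0p^3\le2\nu p^2 .
\end{equation}

\emph{Step 5: exceptional events.} For small $p$, the following three statements hold together outside an event of probability $O(p^{12})$.
\begin{itemize}
\item $N\ge np/2$ and $D\le2np^4$. Indeed, $\E[N]\sim np$ and $\E[D]\sim np^4$. Each variable is a sum of $n-1$ indicators whose covariances at distance $d\ge1$ are at most $(1-q_0)^{d-1}$, because a jump refreshes the mark. Both variances are thus $O(n/q_0)$, and Chebyshev's inequality bounds the failure probability by $O(1/(nq_0p^8))=O(p^{12})$.
\item $\Lambda\le5q_0^{-1}\ln n$. Each position is, independently, a jump to a low run with probability at least $q_0/2$, and such a jump ends a block. By a union bound, the failure probability is at most $1/n$.
\item $Z_*\le9\ln n$. Gaussian concentration gives $\P(|\|W_I\|-\E\|W_I\||>u)\le2\ex^{-u^2/2}$, and $\E\|W_I\|$ is within $\frac14$ of $\sqrt{|I|}$ by Step~3. With $u=\sqrt{6\ln n}$ and at most $n^2$ intervals, the failure probability is at most $2/n$.
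\end{itemize}
The first two statements imply $\Ec$, since $p\ln n\to0$. As $\Delta\le n+\|W^n\|^2$, Cauchy--Schwarz shows that the exceptional event contributes $O(np^6)=O(\nu p^3)$ to $\E[\Delta]$. Combining this with \eqref{eq:split}, Step~3 and \eqref{eq:cuts},
\[
\E[\Delta]\le\frac12+\frac\nu2(1-p)+36\nu p^2\ln n+O(\nu p^3)=\frac\nu2\big(1-p+o(p)\big).
\]
This is \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:all}}
We again work at one sample, with the following substitute for Lemma~\ref{lem:cs}. Let $m(t)$ be the minimum MSE for estimating $A\sim\pi_c$ from $AW^t$. It is nonincreasing in $t$.

\begin{lemma}\label{lem:mmse}
$\liminf_{t\to\infty}t\,m(t)\ge\eta^2/2$.
\end{lemma}
\begin{proof}
Let $S=\|W^t\|/\sqrt t$ and $\xi_t=\sqrt t\,(1/S-1)$. By the central limit theorem, $\xi_t$ converges in law to $\xi\sim\Nc(0,\frac12)$. The statistic $AS$ is sufficient and $\sqrt t\,(A-AS)=AS\xi_t$. So, for some measurable function $a_t$,
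\[
t\,m(t)=\E\big[(AS)^2(\xi_t-a_t(AS))^2\big].
\]
Dilations are continuous in $L^1$, and $S\to1$ in probability, independently of $A$. Hence the total variation distance between the laws of $(AS,\xi_t)$ and $(A,\xi_t)$ tends to zero. Truncating both factors at a fixed $K\ge x_M^2$ and passing to the second law gives
\[
t\,m(t)\ge\eta^2\inf_{a\in\mathbb R}\E\big[\min\{(\xi_t-a)^2,K\}\big]-o(1).
\]
These test functions are uniformly bounded and uniformly Lipschitz, so the expectations converge uniformly in $a$. The limit is smallest at $a=0$, because $\xi$ is symmetric and unimodal. Thus $\liminf t\,m(t)\ge\eta^2\E[\min\{\xi^2,K\}]$. Let $K\to\infty$.
\end{proof}

Write $e_i=\E[(X_i-\Xh_i)^2]$, and define $I$ and $L$ as in the proof of Theorem~\ref{thm:main}. Given all jump locations, $k$ is fixed and only $Y_I$ carries information about $X_i$. The conditional error is therefore at least $m(|I|)\ge m(L)$.

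Suppose $1<i<n$, and consider two disjoint events. The first is that there is no jump on either side of $i$. Counting as in \eqref{eq:L}, this occurs together with $L=t$ with probability $q_0(t-2)_+\P(T=t)$. It contributes at least $q_0\E[(T-2)_+m(T)]$ to $e_i$.

The second is that there is a jump on exactly one side of $i$, which has probability $2q_0(1-q_0)$. On this event, reveal $(X_j,W_j)$ for all $j\ne i$; this determines $k$. The neighbors $A=X_{i-1}$ and $A'=X_{i+1}$ are independent draws from $\pi_c$, and $X_i$ is one of them, chosen by a fair coin independent of what was revealed. Let $\kappa$ be the minimum MSE for estimating such an $X_i$ from $(A,A',X_iW_i)$. It depends only on $\pi_c$. It is positive, because $A\ne A'$ almost surely and both likelihoods are everywhere positive. Adding the two contributions,
\[
e_i/q_0\ge\E[(T-2)_+m(T)]+2(1-q_0)\kappa .
\]
As $q_0\to0$, $T\to\infty$ in probability. By Lemma~\ref{lem:mmse}, the right side has lower limit at least $\eta^2/2+2\kappa$.

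If $i\in\{1,n\}$, then $|I|$ has the law of $\min\{T,n\}$, so $e_i/q_0\ge\sum_{t\ge1}(1-q_0)^{t-1}m(t)$. This tends to infinity as $q_0\to0$, since $\sum_tm(t)=\infty$ by Lemma~\ref{lem:mmse}.

Neither bound depends on $n$, $i$ or the despeckler. Hence $e_i\ge q_0\eta^2/2$ for all $i$ once $q_0\le q_*(\pi_c)$. Finally, $\beta(q_0)\le q_0/2$ by the second inequality of Theorem~\ref{thm:main}. \qed

\section{Conclusion}
For known jump locations, the bound of \cite{ZJ} follows, without its remainder, from one Cauchy--Schwarz inequality and the law of the run containing a fixed sample. When only the number of jumps is known, the bound is false in general, but it holds for all despecklers when $q_0\le q_*(\pi_c)$.

Two questions remain open. Our threshold $q_*$ is not explicit. Also, the density in Theorem~\ref{thm:false}(b) is chosen after $n$, so we have not decided whether the unconstrained BD-QMAP can stay below $\eta^2\beta(q_0)$ as $n\to\infty$ for one fixed source.

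\end{document}
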